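# A proof of direction recovery for composite quantile regression without Jensen's inequality

Claude

*Autonomous unpublished manuscript*

**MSC:** 62G05, 62J02

**Keywords:** Single-index structure; Linearity condition; Composite quantile regression; Fisher consistency

**Abstract.** Wang and Lin (2014) showed that, in a single-index model satisfying the linearity condition, the population slope of linear composite quantile regression is a multiple of the index vector whenever that slope is unique. We prove this from one orthogonality relation and the fact that the check loss is the larger of two linear functions. The conditional Jensen inequality used in the standard proof is not needed. An example shows that uniqueness cannot be dropped in general. It can be dropped if the covariance matrix is nonsingular and either the covariates are normal or the response has full conditional support.

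## 1. Introduction

Consider a real response $y$ and a vector $\boldsymbol x\in\mathbb R^d$ of covariates. Many regression models, among them the linear model, the transformation model and the classical single-index model, take the form

$$y=G(\boldsymbol\theta_0^\top\boldsymbol x,\epsilon),\tag{1.1}$$

with $G$ unknown and $\epsilon$ independent of $\boldsymbol x$. We use only the resulting conditional independence

$$y\perp\boldsymbol x\mid t,\qquad t=\boldsymbol\theta_0^\top\boldsymbol x.\tag{1.2}$$

The link can absorb any rescaling of $t$, so the target is the line spanned by $\boldsymbol\theta_0$.

Li and Duan (1989) showed that when $E(\boldsymbol x\mid t)$ is linear in $t$, a linear fit under a convex loss can find this line even though the fitted model is wrong. Results of this type were later given for the hinge loss by Li, Artemiou and Li (2011) and for quantile regression by Zhu, Huang and Li (2012). Theorem 1 of Wang and Lin (2014) is the version for the composite quantile regression (CQR) of Zou and Yuan (2008). The simplest proof of it known to us is the Li–Duan argument, which projects a candidate slope onto $\boldsymbol\theta_0$ and compares the two risks by the conditional Jensen inequality.

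This note does two things.

(i) It proves Wang and Lin's Theorem 1, with no added assumption, by comparing the two risks through the signs of the residuals. No inequality for conditional expectations is used.

(ii) It reads off from that proof the exact difference between the two risks. This gives conditions under which every minimizing slope is a multiple of $\boldsymbol\theta_0$, with no uniqueness assumption.

The ingredients have earlier sources. The projected slope is Li and Duan's. The orthogonality relation is of the kind stated in Lemma 1 of Shao, Cook and Weisberg (2010). Testing a residual against a sign function is classical in $L^1$ approximation (Kripke and Rivlin, 1965), and the formula in (ii) rests on a form of the identity of Knight (1998). Our contribution is to combine them into an elementary proof. We treat only the population theorem, not Wang and Lin's results on sample estimates and variable selection.

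Section 2 states the results and compares the two proofs. Section 3 gives an example with a non-unique slope. The theorems are proved in the Appendix.

## 2. The new argument

### 2.1. Direction recovery

Fix $0<\tau_1<\cdots<\tau_K<1$; Wang and Lin take $\tau_k=k/(K+1)$. The check loss is

$$\rho_\tau(u)=\{\tau-\mathbf 1_{(u<0)}\}u=\max\{\tau u,(\tau-1)u\}.$$

For $\boldsymbol b=(b_1,\ldots,b_K)$, the CQR risk and its minimizer are

$$\mathcal L(\boldsymbol b,\boldsymbol\theta)=\sum_{k=1}^K E\rho_{\tau_k}(y-b_k-\boldsymbol\theta^\top\boldsymbol x),\tag{2.1}$$

$$(\check{\boldsymbol b},\check{\boldsymbol\theta})=\arg\min_{\boldsymbol b,\boldsymbol\theta}\mathcal L(\boldsymbol b,\boldsymbol\theta).\tag{2.2}$$

With $\Sigma=\operatorname{var}(\boldsymbol x)$, the linearity condition is

$$E(\boldsymbol x\mid t)=\Sigma\boldsymbol\theta_0(\boldsymbol\theta_0^\top\Sigma\boldsymbol\theta_0)^{-1}t.\tag{2.3}$$

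Throughout, $E|y|<\infty$, $E\|\boldsymbol x\|^2<\infty$ and $\boldsymbol\theta_0^\top\Sigma\boldsymbol\theta_0>0$. These conditions say only that (2.1) is finite and (2.3) is defined. Put

$$\kappa(\boldsymbol\theta)=\frac{\boldsymbol\theta^\top\Sigma\boldsymbol\theta_0}{\boldsymbol\theta_0^\top\Sigma\boldsymbol\theta_0},$$

so that (2.3) reads $E(\boldsymbol\theta^\top\boldsymbol x\mid t)=\kappa(\boldsymbol\theta)t$ for all $\boldsymbol\theta$.

**Theorem 1.** *Assume (1.2) and (2.3). For all $\boldsymbol b$ and $\boldsymbol\theta$,*

$$\mathcal L(\boldsymbol b,\kappa(\boldsymbol\theta)\boldsymbol\theta_0)\le\mathcal L(\boldsymbol b,\boldsymbol\theta).\tag{2.4}$$

*Hence, if the minimum in (2.2) is attained, it is attained at a slope that is a multiple of $\boldsymbol\theta_0$. If (2.2) determines the slope $\check{\boldsymbol\theta}$ uniquely, then $\check{\boldsymbol\theta}=\kappa\boldsymbol\theta_0$ with $\kappa=\kappa(\check{\boldsymbol\theta})$.*

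**Remark 1.** The last sentence is Wang and Lin's theorem. They define $\check{\boldsymbol\theta}$ by (2.2), which presupposes that the minimizing slope exists and is unique. Section 3 shows that the assertion is false if it is read as a claim about every minimizer. The intercepts need not be unique, and no density or smoothness is assumed. As in their statement, $\kappa$ may be zero.

**Remark 2.** For comparison, the Li–Duan proof first shows that $E(\boldsymbol\theta^\top\boldsymbol x\mid t,y)=\kappa(\boldsymbol\theta)t$. It then conditions the loss on $(t,y)$, applies the conditional Jensen inequality and averages. Our proof needs only that $K$ expectations vanish and that each of two numbers is at most their maximum.

The saving lies in what has to be known, more than in length. The Li–Duan proof also takes only a few lines once the conditional Jensen inequality is granted, and it covers every convex loss. The two proofs are related, since Jensen's inequality is itself usually proved with supporting lines. For the check loss the right line can be written down at once, which makes the general inequality unnecessary and leaves an explicit remainder.

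### 2.2. The remainder and non-unique slopes

For given $(\boldsymbol b,\boldsymbol\theta)$, write

$$u_k=y-b_k-\kappa(\boldsymbol\theta)t,\qquad v_k=y-b_k-\boldsymbol\theta^\top\boldsymbol x,$$

and let $A_k$ be the event that exactly one of $u_k$ and $v_k$ is negative.

**Theorem 2.** *Assume (1.2) and (2.3). Then*

$$\mathcal L(\boldsymbol b,\boldsymbol\theta)-\mathcal L(\boldsymbol b,\kappa(\boldsymbol\theta)\boldsymbol\theta_0)=\sum_{k=1}^K E\bigl(|v_k|\mathbf 1_{A_k}\bigr).\tag{2.5}$$

*Suppose also that $\Sigma$ is nonsingular and that one of the following holds:*

(a) *the conditional law of $y$ given $t$ has support $\mathbb R$ almost surely;*

(b) *$\boldsymbol x$ is normal.*

*Then the slope of every minimizer of $\mathcal L$ is a multiple of $\boldsymbol\theta_0$.*

**Remark 3.** If $E|y|=\infty$, as with Cauchy errors, redefine (2.1) by subtracting $\rho_{\tau_k}(y)$ inside the $k$th expectation. The new risk is finite because $\rho_{\tau_k}$ is Lipschitz. Both theorems remain true, with the same subtraction made inside each expectation in (A.2) below.

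## 3. An example

Let $K\ge1$ and $\tau_k=k/(K+1)$. Take $\boldsymbol x=(x_1,x_2)^\top$ uniform on the open unit disc, and take $\epsilon$ independent of $\boldsymbol x$ and uniform on $\bigcup_{j=0}^K[3j,3j+1]$. Set $y=x_1+\epsilon$. Then (1.2) and (2.3) hold with $\boldsymbol\theta_0=(1,0)^\top$.

Put $b_k^*=3k-1$ and $s_k=\tau_k-\mathbf 1_{(\epsilon<b_k^*)}$. Each $s_k$ has mean zero, is independent of $\boldsymbol x$, and takes values in $\{\tau_k,\tau_k-1\}$. Therefore, for all $(\boldsymbol b,\boldsymbol\theta)$,

$$\mathcal L(\boldsymbol b,\boldsymbol\theta)\ge\sum_{k=1}^K E\{s_k(y-b_k-\boldsymbol\theta^\top\boldsymbol x)\}=\sum_{k=1}^K E(s_k\epsilon).$$

At $\boldsymbol b=\boldsymbol b^*$ and $\boldsymbol\theta=(1,1)^\top$, the $k$th residual is $\epsilon-b_k^*-x_2$. It has the sign of $\epsilon-b_k^*$, because $|\epsilon-b_k^*|\ge1>|x_2|$, so the lower bound is attained. Thus $(1,1)^\top$ is a minimizing slope that is not a multiple of $\boldsymbol\theta_0$, even though the model is linear and $\boldsymbol x$ is spherical.

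## Appendix

**Proof of Theorem 1.** Write $\kappa=\kappa(\boldsymbol\theta)$ and $s_k=\tau_k-\mathbf 1_{(y<b_k+\kappa t)}$. Given $t$, the bounded variable $s_k$ is independent of $\boldsymbol x$ by (1.2), and $\boldsymbol\theta^\top\boldsymbol x-\kappa t$ has mean zero by (2.3). So

$$E\{s_k(\boldsymbol\theta^\top\boldsymbol x-\kappa t)\}=0.\tag{A.1}$$

The definition of $\rho_{\tau_k}$, then (A.1), then $s_k\in\{\tau_k,\tau_k-1\}$ give

$$
\begin{aligned}
E\rho_{\tau_k}(y-b_k-\kappa t)&=E\{s_k(y-b_k-\kappa t)\}\\
&=E\{s_k(y-b_k-\boldsymbol\theta^\top\boldsymbol x)\}\le E\rho_{\tau_k}(y-b_k-\boldsymbol\theta^\top\boldsymbol x).
\end{aligned}\tag{A.2}
$$

Summing over $k$ gives (2.4). If $(\boldsymbol b,\boldsymbol\theta)$ is a minimizer, then so is $(\boldsymbol b,\kappa\boldsymbol\theta_0)$, and uniqueness of the slope forces $\boldsymbol\theta=\kappa\boldsymbol\theta_0$. ∎

**Proof of Theorem 2.** The gap in the only inequality of (A.2) is the expectation of

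$$\rho_{\tau_k}(v_k)-s_kv_k=v_k\{\mathbf 1_{(u_k<0)}-\mathbf 1_{(v_k<0)}\}=|v_k|\mathbf 1_{A_k}.$$

This proves (2.5).

Now suppose that $\boldsymbol\theta$ is not a multiple of $\boldsymbol\theta_0$. Since $\Sigma$ is nonsingular, $w=(\boldsymbol\theta-\kappa\boldsymbol\theta_0)^\top\boldsymbol x$ has positive variance. Also $v_1=u_1-w$. We show that $|v_1|\mathbf 1_{A_1}>0$ with positive probability. By (2.5), $(\boldsymbol b,\boldsymbol\theta)$ is then not a minimizer.

Under (a), it follows from (1.2) that the law of $u_1$ given $\boldsymbol x$ has support $\mathbb R$ almost surely. Since $P(w\ne0)>0$, with positive probability $u_1$ lies strictly between $0$ and $w$. On that event $u_1v_1<0$, as required.

Under (b), $\operatorname{cov}(w,t)=0$ by the definition of $\kappa$, so $w$ is independent of $t$. By (1.2), $w$ is then independent of $(t,y)$, and hence of $u_1$. As $w$ is nondegenerate normal, the event $\{0\le u_1<w\}\cup\{w<u_1<0\}$ has positive probability. On it, $A_1$ occurs and $v_1\ne0$. ∎
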